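\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\allowdisplaybreaks

\begin{document}

\title{Sz\'asz's Inequality Holds for Small Subpermanents and Can Fail for Large Ones: A Gaussian Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The determinantal inequalities of Hadamard, Fischer and Sz\'asz all express the submodularity of Gaussian entropy. For permanents of positive semidefinite Hermitian matrices, Marcus (1963) and Lieb (1966) proved that the first two hold in the reverse direction. The corresponding reversal of Sz\'asz's inequality would bound the permanent of an $n\times n$ matrix from below by a normalized product of its $k\times k$ principal subpermanents. Lieb's inequality gives this when $k$ divides $n$. The usual argument for other $k$ is unavailable, because the logarithm of the permanent is not supermodular.

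We prove that the permanental Sz\'asz inequality holds whenever $n\geq 300k$, and that it fails for $k=n-1$ for every $n\geq1000$. For $1\leq j=n-k\leq n/3$, the largest factor by which it can fail is $(\ln (n/j))^{j}e^{O(j)}$. We also prove a permanental Shearer inequality for every fractional partition, in which the off-diagonal entries of the submatrices are divided by $25$. Some such damping is necessary. Both positive results follow from a two-sided estimate of the permanent by a convex program, in which this fixed damping replaces the exponential loss of earlier estimates.
\end{abstract}

\section{Introduction}
For a positive definite matrix $K$, the logarithm of the principal minor indexed by a set $S$ is a submodular function of $S$. Dembo, Cover, and Thomas~\cite{DCT} read this function as a Gaussian entropy and so derived the inequalities of Hadamard, Fischer and Sz\'asz~\cite{HJ}, the last from Han's inequality~\cite{Han}. Madiman and Tetali~\cite{MT} obtained a version for every fractional partition, corresponding to Shearer's inequality. Recently, Jakhar \emph{et al.}~\cite{JKCP} sharpened the bounds of Sz\'asz and Fischer by conditioning, in the way that Ky Fan~\cite{Fan} had sharpened Hadamard's.

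Permanents of positive semidefinite matrices are also Gaussian quantities: they are moments of complex Gaussian vectors. Two of the three classical inequalities have well-known permanental counterparts, with the direction reversed. These are due to Marcus~\cite{Marcus} for Hadamard's inequality and to Lieb~\cite{Lieb} for Fischer's. The counterpart of Sz\'asz's inequality would be
\begin{align}\label{eq:szasz}
\per K\ \geq\ M_k(K):=\bigg(\prod_{|S|=k}\per K(S)\bigg)^{1/\binom{n-1}{k-1}},
\end{align}
where $K(S)$ runs over the $k\times k$ principal submatrices of the $n\times n$ matrix $K$. To our knowledge, it has not been decided whether \eqref{eq:szasz} holds. More broadly, one would like to know how much of the theory of overlapping subsets carries over from determinants to permanents.

Earlier work gives three partial answers. First, averaging Lieb's inequality over partitions proves \eqref{eq:szasz} when $k$ divides $n$. Second, Sra~\cite{Sra} showed that $S\mapsto\ln\per K(S)$ is supermodular for inverse $M$-matrices, so the whole theory carries over to that class. Supermodularity fails for general positive semidefinite matrices. Third, Anari \emph{et al.}~\cite{AGOS} found a diagonal matrix $A\succeq K$ with $\per A\leq e^{(1+\gamma)n}\per K$, where $\gamma$ is Euler's constant (see also \cite{YP,ENO}). This gives \eqref{eq:szasz}, and its version for fractional partitions, up to a factor exponential in $n$. Inequalities of a different kind, bounding permanents from above by quadratic means of subpermanents, are due to Roos~\cite{Roos}.

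We obtain the following results for complex Hermitian positive semidefinite matrices with positive diagonal.
\begin{itemize}[leftmargin=*]
\item We attach a weight to each row of $K$ by solving a convex program. The product of all the weights is at most $\per K$. Their product over any $S$ is at least the subpermanent on $S$, once the off-diagonal entries are divided by $25$ (Theorem~\ref{thm:weights}). This yields a Shearer inequality with the same damping and with no loss depending on $n$ or on the fractional partition (Theorem~\ref{thm:shearer}). The undamped inequality is false (Example~\ref{ex:shearer}).
\item We prove \eqref{eq:szasz} exactly for $n\geq300k$, with equality only for diagonal matrices. In this range it remains true when the off-diagonal entries on its left side are multiplied by $\sqrt{300k/n}$ (Theorem~\ref{thm:szasz}).
\item We disprove \eqref{eq:szasz} for $k=n-1$ and all $n\geq 1000$, using complex matrices of rank two (Proposition~\ref{prop:counter}). For $2n/3\leq k<n$, we determine the worst ratio $M_k(K)/\per K$ up to a factor $e^{O(n-k)}$ (Theorem~\ref{thm:order}).
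\end{itemize}

\section{Preliminaries}
\textit{Notation}: We write $[1:n]=\{1,\dots,n\}$ and $H_n=\sum_{i=1}^n1/i$. Throughout, $K$ is an $n\times n$ Hermitian positive semidefinite matrix with positive diagonal, and $\per K(\emptyset)=1$. The positive semidefinite order is denoted by $\preceq$ and the Frobenius norm by $\|\cdot\|_F$. For $t\in[0,1]$, $K_t$ is obtained from $K$ by multiplying all off-diagonal entries by $t$. We let $g_k(K)$ be the average of $\ln\per K(S)$ over all $S$ of size $k$, so that
\begin{align}
\ln M_k(K)=\frac nk\,g_k(K).
\end{align}
The centered circular complex Gaussian law with covariance $\rho$ is denoted by $\CN(0,\rho)$. If $\xi\sim\CN(0,a)$ is a scalar, then $\E\ln|\xi|^2=\ln a-\gamma$, where $\gamma=0.5772\ldots$

\begin{definition}[Fractional Partition~\cite{MT}]
A family of weights $\alpha(S)\geq0$, $S\subseteq[1:n]$, is a fractional partition if $\sum_{S\ni i}\alpha(S)=1$ for every $i\in[1:n]$.
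\end{definition}

Giving the weight $1/\binom{n-1}{k-1}$ to each set of size $k$ produces the exponents in \eqref{eq:szasz}. Inequalities of this form are unaffected when $K$ is replaced by $\Delta K\Delta$ for a positive diagonal $\Delta$. It therefore suffices to prove them for \emph{correlation matrices}, that is, when $K=I+B$ and $B$ has zero diagonal.

We use the following known facts.
\begin{theorem}\label{thm:known}
Let $K$ be as above.
\begin{itemize}[leftmargin=*]
\item (Marcus's Inequality~\cite{Marcus}) $\per K\geq\prod_iK_{ii}$.
\item (Lieb's Inequality~\cite{Lieb}) For disjoint $S,T\subseteq[1:n]$, $\per K(S\cup T)\geq\per K(S)\per K(T)$.
\item (Monotonicity, see \cite[Section~2.3]{AGOS}) If $K\preceq K'$, then $\per K\leq\per K'$.
\end{itemize}
\end{theorem}
In particular, for a correlation matrix, $g_k(K)$ is nonnegative and nondecreasing in $k$.

A correlation matrix can be written as $K_{ij}=v_i^*v_j$ with unit vectors $v_i\in\C^N$. Let $Z\sim\CN(0,I)$ in $\C^N$, and put $Z_i=v_i^*Z$. Wick's formula (see, e.g., \cite{Arias,YP}) states that
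\begin{align}\label{eq:wick}
\per K(S)=\E\prod_{i\in S}|Z_i|^2 .
\end{align}
Expanding the permanent along the diagonal then gives
\begin{align}
\per\big(K+\diag(a)\big)&=\E\prod_i\big(|Z_i|^2+a_i\big),\label{eq:wickdiag}\\
\per K_t&=\E\prod_if_t(Z_i),\label{eq:wickt}
\end{align}
where $f_t(z)=1-t+t|z|^2$.

\section{A Dimension-Free Estimate and Shearer's Inequality for Permanents}
We begin with matrices of bounded norm. Here the relevant quantity is the Frobenius norm of the off-diagonal part, and the upper bound comes from a comparison with a determinant.

\begin{proposition}\label{prop:bounded}
Let $K=I+B$ be a correlation matrix.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $0\leq t<1/2$ and $x=t/(1-2t)$. If $xB\preceq\beta I$ with $0\leq\beta<1$, then
\begin{align}\label{eq:upper}
\per K_t\leq\frac1{\det(I-xB)}\leq\exp\frac{x^2\|B\|_F^2}{2(1-\beta)}.
\end{align}
\item If $K\preceq15I$, then $\per K\geq\exp\big(\|B\|_F^2/130\big)$.
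\end{enumerate}
\end{proposition}

Proposition~\ref{prop:bounded} is proved in Appendix~\ref{app:bounded}, using the tools of Appendix~\ref{app:tools}. Part (ii) may be compared with the bound $\per K\geq1+\|B\|_F^2/n$ of Grone and Pierce~\cite{GP}, which needs no assumption on the norm.

A general matrix can be brought to bounded norm by scaling down some of its rows and columns. The next theorem shows that the permanent pays in full for the cheapest such scaling, and also for a fixed share of the remaining squared Frobenius norm.

\begin{theorem}\label{thm:weights}
Let $K$ be a correlation matrix. Let $D=\diag(d_1,\dots,d_n)$ minimize $\prod_id_i$ subject to $K\preceq15D$ and $d_i\geq1$ for all $i$. Put
\begin{align}
w_i=d_i\exp\bigg(\frac1{260}\sum_{j\neq i}\frac{|K_{ij}|^2}{d_id_j}\bigg).
\end{align}
Then
\begin{align}
\prod_{i=1}^nw_i&\leq\per K,\label{eq:lowerw}\\
\prod_{i\in S}w_i&\geq\per K_{1/25}(S)\quad\text{for all }S\subseteq[1:n].\label{eq:upperw}
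\end{align}
\end{theorem}

\begin{remark}
The program defining $D$ is convex in the variables $1/d_i$. Without the constraints $d_i\geq1$, it is the relaxation of \cite{AGOS} up to scale. Since $K\preceq25K_{1/25}$, Theorem~\ref{thm:weights} determines $\per K$ within a factor $25^n$. This worst-case base is inferior to those of \cite{AGOS,ENO}. The gain is that
\begin{align}
\per K_{1/25}\leq\prod_iw_i\leq\per K
\end{align}
contains no factor depending on $n$. It is exact at $K=I$ and remains informative when $\ln\per K=o(n)$, where an exponential error exceeds the quantity being estimated. This is what makes an exact inequality possible in Section~\ref{sec:szasz}.
\end{remark}

The proof of Theorem~\ref{thm:weights} is in Appendix~\ref{app:weights}. Raising \eqref{eq:upperw} to the power $\alpha(S)$, multiplying over $S$, and applying \eqref{eq:lowerw} proves the following.

\begin{theorem}\label{thm:shearer}
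For every positive semidefinite $K$ with positive diagonal and every fractional partition $\alpha$,
\begin{align}\label{eq:shearer}
\per K\geq\prod_{S\subseteq[1:n]}\big(\per K_{1/25}(S)\big)^{\alpha(S)}.
\end{align}
\end{theorem}

The constant $1/25$ cannot be replaced by $1$, even for three sets. In the examples below, $\|P\|^2=\E|P(Z)|^2$ for a polynomial $P$. Distinct monomials are orthogonal, and $\|x^ay^bz^c\|^2=a!\,b!\,c!$. By \eqref{eq:wick}, a subpermanent is the squared norm of a product of linear forms of norm one.

\begin{example}\label{ex:shearer}
Factor $x^4-y^4$, $y^4-z^4$ and $z^4-x^4$ into linear forms, and divide each form by $\sqrt2$. This gives a $12\times12$ correlation matrix $K$ with three blocks of indices. If $S$ is the union of any two blocks, then
\begin{align*}
\per K(S)&=(8!+3\cdot4!^2)/2^8=164.25,\\
\per K&=6\cdot8!\cdot4!/2^{12}=1417.5.
\end{align*}
The three unions, with weight $1/2$ each, form a fractional partition. However, $164.25^{3/2}>2100>\per K$.
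\end{example}

The next example shows that the conditioning used for determinants in \cite{Fan,JKCP} is not available for permanents.

\begin{example}\label{ex:fan}
Let the indices $1$ and $2$ correspond to the forms $x$ and $y$, and let $Q$ index the normalized factors of $x^m-y^m$, where $m\geq1$. Then
\begin{align*}
\frac{\per K}{\per K(Q)}=m+1<\Big(\frac{m+2}2\Big)^2=\prod_{i=1}^2\frac{\per K(Q\cup\{i\})}{\per K(Q)}.
\end{align*}
Thus the reversal of Ky Fan's inequality fails, by a factor that is unbounded in $m$.
\end{example}

\section{Sz\'asz's Inequality for Permanents}\label{sec:szasz}
Passing to a small random subset weakens the effect of the off-diagonal entries. For the family of all sets of size $k$, this can take the place of the damping in Theorem~\ref{thm:shearer}.

\begin{theorem}\label{thm:szasz}
Let $K$ be a positive semidefinite $n\times n$ matrix with positive diagonal. Let $k\geq1$, $n\geq300k$, and $s=\sqrt{300k/n}$. Then
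\begin{align}\label{eq:main}
M_k(K)\leq\per K_s\leq\per K .
\end{align}
The first inequality is strict unless $K$ is diagonal.
\end{theorem}

\begin{remark}
Applying Theorem~\ref{thm:szasz} to all principal submatrices of order $\ell$ and averaging logarithms gives $M_k(K)\leq M_\ell(K)$ whenever $300k\leq\ell\leq n$.
\end{remark}

\begin{remark}
When $n>300k$, the first inequality in \eqref{eq:main} strengthens the bound $M_k(K)\leq\per K$ that Lieb's inequality gives for $k\mid n$. For $k\geq2$, the order of $s$ is optimal. Indeed, as $B\to0$ with $K=I+B$,
\begin{align*}
\ln M_k(K)\sim\frac{k-1}{n-1}\cdot\frac{\|B\|_F^2}2,\qquad\ln\per K_s\sim s^2\frac{\|B\|_F^2}2,
\end{align*}
so any admissible $s$ satisfies $s^2\geq(k-1)/(n-1)$.
\end{remark}

Theorem~\ref{thm:szasz} is proved in Appendix~\ref{app:szasz}. At the other end of the range of $k$, the inequality fails.

\begin{proposition}\label{prop:counter}
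For every $m\geq1$, there is a complex $m\times m$ correlation matrix $A$ of rank at most two such that
\begin{align}
\frac1m\ln\per A&\geq\ln(m+1)-2,\label{eq:c1}\\
\frac1m\sum_{i=1}^m\ln\frac{\per A([1:m]\setminus\{i\})}{\per A}&\geq\ln\frac{H_m}{m+1}.\label{eq:c2}
\end{align}
Consequently, for $m\geq2$,
\begin{align}\label{eq:c3}
\frac{M_{m-1}(A)}{\per A}\geq\Big(\frac{H_m}{e^2}\Big)^{m/(m-1)},
\end{align}
and the right side exceeds $1$ for all $m\geq1000$.
\end{proposition}

The matrix is built in Appendix~\ref{app:counter} from the linear factors of a random polynomial. Complex matrices of rank two have supplied counterexamples to other permanental inequalities before; see Drury~\cite{Drury}.

The logarithmic growth in \eqref{eq:c3} is the true order. More generally, let $\Lambda(n,k)$ be the supremum of $M_k(K)/\per K$ over all complex $n\times n$ correlation matrices $K$. Then $\Lambda(n,k)\geq1$, with equality exactly when \eqref{eq:szasz} holds for all $K$.

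\begin{theorem}\label{thm:order}
For $1\leq j\leq n/3$,
\begin{align}\label{eq:order}
\Big(e^{-3}\ln\frac nj\Big)^{j}\leq\Lambda(n,n-j)\leq\Big(e^{7}\ln\frac nj\Big)^{j}.
\end{align}
\end{theorem}

\begin{remark}
By Theorems~\ref{thm:szasz} and~\ref{thm:order}, there is an absolute $c>0$ such that \eqref{eq:szasz} holds for all $K$ when $k\leq cn$, and fails for some $K$ when $(1-c)n\leq k<n$. The failure can be exponential in $n$. We have not optimized the constants, and we do not determine where the transition occurs. Our counterexamples to \eqref{eq:szasz} are complex, so for real matrices only the positive results and the upper bound in \eqref{eq:order} are established here.
\end{remark}

The proof of Theorem~\ref{thm:order} is in Appendix~\ref{app:order}.

\appendices

\section{Two Gaussian Lemmas}\label{app:tools}
Let $K$ be a correlation matrix and let $Z_i=v_i^*Z$ be as in \eqref{eq:wick}. Call $h:\C\to[0,\infty)$ \emph{admissible} if it is continuous, depends only on $|z|$, is positive for $z\neq0$, has a subharmonic logarithm, and satisfies $\E h(Z_1)<\infty$. Such a function is nondecreasing in $|z|$. The functions $f_t$ for $0\leq t\leq1$ and $e^{c|z|^2}$ for $0\leq c<1$ are admissible.

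The first lemma is an elementary relative of the correlation inequality for plurisubharmonic functions of Barthe and Cordero-Erausquin~\cite{BCE}.

\begin{lemma}\label{lem:replace}
Let $h_i$ and $\tilde h_i$ be admissible, with $\tilde h_i/h_i$ nondecreasing in $|z|>0$, for each $i\in[1:n]$. Then
\begin{align}
\frac{\E\prod_ih_i(Z_i)}{\prod_i\E h_i(Z_i)}\leq\frac{\E\prod_i\tilde h_i(Z_i)}{\prod_i\E\tilde h_i(Z_i)},
\end{align}
where the value $+\infty$ is allowed.
\end{lemma}
\begin{proof}
It suffices to change one factor, say the $i$-th. Let $F$ be the product of the others. Write $Z=Z_iv_i+Z^\perp$, where $Z^\perp$ is independent of $Z_i$. For fixed $Z^\perp$, each $Z_j$ is a complex affine function of $Z_i$. Hence $F$ is a subharmonic function of $Z_i$, and its circular means increase with the radius. It follows that $\varphi(r)=\E[F\mid |Z_i|=r]$ is nondecreasing.

Reweight the law of $|Z_i|$ by $h_i$, and apply Chebyshev's inequality to the nondecreasing functions $\varphi$ and $\tilde h_i/h_i$. This gives
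\begin{align*}
\frac{\E[\tilde h_i(Z_i)F]}{\E h_i(Z_i)}\geq\frac{\E\tilde h_i(Z_i)}{\E h_i(Z_i)}\cdot\frac{\E[h_i(Z_i)F]}{\E h_i(Z_i)},
\end{align*}
as required.
\end{proof}

We record two consequences. Comparing with the constant function $1$ gives, for admissible $h_i$,
\begin{align}\label{eq:product}
\E\prod_ih_i(Z_i)\geq\prod_i\E h_i(Z_i).
\end{align}
Since $\E f_t(Z_i)=1$ and $f_1/f_t$ is nondecreasing, we also have
\begin{align}\label{eq:mono}
\per K\geq\E\prod_if_{t_i}(Z_i)\quad\text{for all }t_i\in[0,1].
\end{align}
In particular, $\per K\geq\per K_t$.

The second lemma is a functional form of the fact that adding independent noise does not decrease differential entropy.

\begin{lemma}\label{lem:noise}
Let $F\geq0$ be a polynomial in the real and imaginary parts of $z\in\C^N$. Let $Y$ be independent of $Z$, with $\E Y=0$ and $\E|Y|^2<\infty$. Then
\begin{align}
\E_Z\exp\big(\E_Y\ln F(Z+Y)\big)\leq e^{\E|Y|^2}\,\E F(Z).
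\end{align}
\end{lemma}
\begin{proof}
Put $\phi(z)=\pi^{-N}F(z)e^{-|z|^2}$. By Jensen's inequality, $\exp(\E\ln\phi(z+Y))\leq\E\phi(z+Y)$. Integrate over $z$ with respect to Lebesgue measure. The right side gives $\E F(Z)$. On the left side, use $\E|z+Y|^2=|z|^2+\E|Y|^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:bounded}}\label{app:bounded}
\textit{(i)} Put $c=t/(1-t)<1$. The ratio $e^{c|z|^2}/f_t(z)$ is proportional to $e^{c|z|^2}/(1+c|z|^2)$, so it is nondecreasing in $|z|$. The matrix $I-cK=(1-c)(I-xB)$ is positive definite. By \eqref{eq:wickt} and Lemma~\ref{lem:replace},
\begin{align*}
\per K_t&\leq(1-c)^n\,\E e^{c\sum_i|Z_i|^2}\\
&=\frac{(1-c)^n}{\det(I-cK)}=\frac1{\det(I-xB)}.
\end{align*}
For real $y\leq\beta$,
\begin{align*}
-\ln(1-y)-y=y^2\int_0^1\frac{u\,du}{1-uy}\leq\frac{y^2}{2(1-\beta)}.
\end{align*}
Summing over the eigenvalues of $xB$, whose trace is zero, proves \eqref{eq:upper}.

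\textit{(ii)} Let $\psi(t)=\ln\per K_t$ and fix $t\in[0,1/3]$. Put $F_i=\prod_{j\neq i}f_t(Z_j)$. Let $\langle\cdot\rangle$ denote expectation under the law of $Z$ reweighted by $\prod_jf_t(Z_j)$. Then $\psi'(t)=\sum_i\delta_i$, where
\begin{align}\label{eq:delta}
\delta_i=\frac{\E[(|Z_i|^2-1)F_i]}{\per K_t}=\Big\langle\frac{|Z_i|^2-1}{f_t(Z_i)}\Big\rangle .
\end{align}
Let $\partial$ and $\bar\partial$ be the complex derivatives in the direction $v_i$. Gaussian integration by parts gives $\E[(|Z_i|^2-1)F_i]=\E\,\partial\bar\partial F_i$. Moreover,
\begin{align*}
\partial\bar\partial F_i\geq F_i\,\partial\bar\partial\ln F_i=F_i\sum_{j\neq i}\frac{t(1-t)|K_{ij}|^2}{f_t(Z_j)^2}.
\end{align*}
Put $u_j=(1-t)/f_t(Z_j)\in(0,1]$. Since $t/(1-t)^2\geq t$, we obtain
\begin{align}\label{eq:deltalower}
\delta_i\geq t\sum_{j\neq i}|K_{ij}|^2\langle u_iu_j^2\rangle\geq0.
\end{align}
By \eqref{eq:delta}, $\langle1/f_t(Z_i)\rangle=1-t\delta_i$, and hence $\langle1-u_i\rangle\leq t+t\delta_i$. Since $u_iu_j^2\geq1-(1-u_i)-2(1-u_j)$,
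\begin{align*}
\langle u_iu_j^2\rangle\geq1-3t-t(\delta_i+2\delta_j).
\end{align*}
The assumption $K\preceq15I$ gives $K^2\preceq15K$, so $\sum_{j\neq i}|K_{ij}|^2\leq14$ for every $i$. Summing \eqref{eq:deltalower} over $i$ therefore yields
\begin{align}
\psi'(t)\geq t(1-3t)\|B\|_F^2-42t^2\psi'(t).
\end{align}
Put $\omega(t)=t(1-3t)$. On $[0,1/3]$ we have $\int\omega=1/54$ and $\int(1+42t^2)\omega=2/45$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int_0^{1/3}\frac{\omega(t)\,dt}{1+42t^2}\geq\frac{(1/54)^2}{2/45}>\frac1{130}.
\end{align*}
Since $\psi(0)=0$ and $\ln\per K\geq\psi(1/3)$, the claim follows.

\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}
Write $K=I+B$, $K'=D^{-1/2}KD^{-1/2}$ and $B'=D^{-1/2}BD^{-1/2}$. Then $B'\preceq K'\preceq15I$, and $I+B'\succeq K'$ is a correlation matrix.

We first prove \eqref{eq:upperw}. For $t=1/25$,
\begin{align*}
K_t\preceq D+tB=D^{1/2}(I+tB')D^{1/2}.
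\end{align*}
Restrict this to $S$, and apply Proposition~\ref{prop:bounded}(i) to $I+B'(S)$ with $x=1/23$ and $\beta=15/23$. We get
\begin{align*}
\ln\per K_t(S)\leq\sum_{i\in S}\ln d_i+\frac{\|B'(S)\|_F^2}{368}\leq\sum_{i\in S}\ln w_i.
\end{align*}

It remains to prove \eqref{eq:lowerw}, which reads
\begin{align}\label{eq:goal}
\ln\per K\geq\sum_i\ln d_i+\frac{\|B'\|_F^2}{260}.
\end{align}

\textit{Step 1: Optimality conditions.} The numbers $y_i=1/d_i$ maximize $\sum_i\ln y_i$ subject to $0<y_i\leq1$ and $\sum_iy_iv_iv_i^*\preceq15I$. The maximum is attained, and the program is strictly feasible. Let $\rho\succeq0$ be a Lagrange multiplier for the matrix constraint, and put $a_i=v_i^*\rho v_i$. Let $T=\{i:d_i>1\}$ and $U=\{i:d_i=1\}$. Stationarity and complementary slackness give
\begin{align}\label{eq:kkt}
\begin{gathered}
a_i=d_i\ \ (i\in T),\qquad 0\leq a_i\leq1\ \ (i\in U),\\
15\tr\rho=\sum_iy_ia_i=|T|+\sum_{i\in U}a_i.
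\end{gathered}
\end{align}

\textit{Step 2: Adding noise.} As in \cite{AGOS}, we use the multiplier as a covariance. Here the resulting vector is added to $Z$, instead of being used as a test point. Let $Y\sim\CN(0,3\rho)$ be independent of $Z$, and put $Y_i=v_i^*Y\sim\CN(0,3a_i)$. Take $t_i=1$ for $i\in T$ and $t_i\in\{0,1/2\}$ for $i\in U$. The functions
\begin{align*}
h_i(z)=\exp\big(\E\ln f_{t_i}(z+Y_i)\big)
\end{align*}
are admissible. Indeed, $\ln h_i$ is a finite, continuous, radial average of subharmonic functions, and $h_i(z)\leq f_{t_i}(z)+3a_i$. Lemma~\ref{lem:noise} and \eqref{eq:product} give
\begin{align}\label{eq:master}
\ln\E\prod_if_{t_i}(Z_i)\geq\sum_i\ln\E h_i(Z_i)-3\tr\rho.
\end{align}

\textit{Step 3: The individual factors.} For $i\in T$, Jensen's inequality gives
\begin{align}\label{eq:heavy}
\ln\E h_i(Z_i)\geq\E\ln|Z_i+Y_i|^2\geq\ln(3d_i)-\gamma .
\end{align}
If $t_i=0$, then $h_i=1$. Now let $i\in U$ and $t_i=1/2$, and write $f=f_{1/2}$. Let $W$ have the density $\pi^{-1}f(z)e^{-|z|^2}$ on $\C$, and let $G_u\sim\CN(0,u)$ be independent of $W$. By Jensen's inequality and the heat equation,
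\begin{align*}
\ln\E h_i(Z_i)&=\ln\E\frac{h_i(W)}{f(W)}\\
&\geq\E\ln f(W+G_{3a_i})-\E\ln f(W)\\
&=\int_0^{3a_i}\E\big[(\partial\bar\partial\ln f)(W+G_u)\big]\,du.
\end{align*}
Here $\partial\bar\partial\ln f(z)=(1+|z|^2)^{-2}\geq e^{-2|z|^2}$. Since $|W|^2$ has the density $\frac12(1+r)e^{-r}$,
\begin{align*}
\E e^{-2|W+G_u|^2}=\frac{\E e^{-2|W|^2/(1+2u)}}{1+2u}=\frac{2+2u}{(3+2u)^2}.
\end{align*}
This function decreases in $u\geq0$, and its integral over $[0,3]$ is $\frac12\ln3-\frac19>\frac25$. As $a_i\leq1$, we conclude that
\begin{align}\label{eq:light}
\ln\E h_i(Z_i)\geq\tfrac25a_i .
\end{align}

\textit{Step 4: Two lower bounds.} Put $\sigma=\ln3-\gamma-\frac15>0.32$. First take $t_i=1/2$ on $U$. By \eqref{eq:mono} and \eqref{eq:kkt}--\eqref{eq:light},
\begin{align}\label{eq:first}
\ln\per K\geq\sum_i\ln d_i+\sigma|T|+\frac15\sum_{i\in U}a_i .
\end{align}
Next take $t_i=0$ on $U$, so that the left side of \eqref{eq:master} is $\ln\per K(T)$. Since $K(U)\preceq15I$, Proposition~\ref{prop:bounded}(ii) applies to $K(U)$. Lieb's inequality then gives
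\begin{align}\label{eq:second}
\ln\per K\geq{}&\sum_i\ln d_i+\sigma|T|-\frac15\sum_{i\in U}a_i\nonumber\\
&+\frac{\|B(U)\|_F^2}{130}.
\end{align}
The average of \eqref{eq:first} and \eqref{eq:second} is
\begin{align*}
\ln\per K\geq\sum_i\ln d_i+\sigma|T|+\frac{\|B(U)\|_F^2}{260}.
\end{align*}
Finally, $(K'^2)_{ii}\leq15K'_{ii}\leq15$, so every row and column of $B'$ has squared norm at most $15$. Since $B'(U)=B(U)$, it follows that $\|B'\|_F^2\leq\|B(U)\|_F^2+30|T|$. As $\sigma>30/260$, this proves \eqref{eq:goal}.

\section{Proof of Theorem~\ref{thm:szasz}}\label{app:szasz}
We may assume that $K=I+B$ is a correlation matrix. The second inequality in \eqref{eq:main} follows from \eqref{eq:mono}. For the first, put $p=k/n=s^2/300$. Let $D$ be the matrix that Theorem~\ref{thm:weights} assigns to $K_s=I+sB$, and put $B'=D^{-1/2}BD^{-1/2}$. Then $sB'\preceq15I$, and \eqref{eq:lowerw} gives
\begin{align}\label{eq:s1}
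\ln\per K_s\geq\sum_i\ln d_i+\frac{s^2\|B'\|_F^2}{260}.
\end{align}
The matrix $R=I+B'$ is a correlation matrix, and $K\preceq D^{1/2}RD^{1/2}$. Hence
\begin{align}\label{eq:s2}
g_k(K)\leq p\sum_i\ln d_i+g_k(R).
\end{align}

Let the random set $S$ contain each index independently with probability $p$. A binomial distribution whose mean is an integer has that integer as its median~\cite{KB}, so $\Pr(|S|\geq k)\geq1/2$. The sequence $g_\ell(R)$ is nonnegative and nondecreasing. Using Jensen's inequality, \eqref{eq:wick} and \eqref{eq:wickt}, we get
\begin{align*}
\tfrac12g_k(R)\leq\E\ln\per R(S)\leq\ln\E\per R(S)=\ln\per R_p .
\end{align*}
Apply Proposition~\ref{prop:bounded}(i) to $R$ with $t=p$. Since $p\leq1/300$, we have $x\leq300p/298=s^2/298$, and we may take $\beta=15/298$. Thus
\begin{align}\label{eq:s3}
g_k(R)\leq\frac{300p}{298}\cdot\frac{s^2}{298}\cdot\frac{298}{283}\|B'\|_F^2\leq\frac{ps^2\|B'\|_F^2}{280}.
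\end{align}
Combining \eqref{eq:s1}--\eqref{eq:s3} gives
\begin{align*}
\ln M_k(K)\leq\ln\per K_s-\Big(\frac1{260}-\frac1{280}\Big)s^2\|B'\|_F^2 .
\end{align*}
The last term vanishes only when $K$ is diagonal.

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
A nonzero homogeneous polynomial $P(x,y)$ of degree $m$ is a constant multiple of a product $\ell_1\cdots\ell_m$, where $\ell_i(z)=v_i^*z$ for unit vectors $v_i\in\C^2$. Let $A$ be the Gram matrix of these vectors.

Inequality \eqref{eq:c1} holds for every such $A$. Indeed, let $\theta$ be uniform on the unit sphere of $\C^2$. Then $|\ell_i(\theta)|^2$ is uniform on $[0,1]$, so its logarithm has mean $-1$. Also, $\E|Z|^{2m}=(m+1)!$. By \eqref{eq:wick} and Jensen's inequality,
\begin{align*}
\per A=(m+1)!\,\E\prod_i|\ell_i(\theta)|^2\geq(m+1)!\,e^{-m}.
\end{align*}
Now use $(m+1)^m/m!=\prod_{i=1}^m(1+1/i)^i\leq e^m$.

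To obtain \eqref{eq:c2}, we choose
\begin{align}
P(x,y)=\sum_{r=0}^m\xi_r\frac{x^ry^{m-r}}{\sqrt{r!\,(m-r)!}},
\end{align}
with independent $\xi_r\sim\CN(0,1)$. This is the Kostlan ensemble, whose roots were used in \cite{ABS} as well-distributed points on the sphere. The normalized monomials are orthonormal, so the law of $P$ is invariant under unitary changes of variables. By \eqref{eq:wick}, the $i$-th summand in \eqref{eq:c2} is
\begin{align*}
\Phi(P,\ell_i)=\ln\frac{\|P/\ell_i\|^2}{\|P\|^2}.
\end{align*}
The function $\Phi$ is invariant under simultaneous unitary changes of variables in $P$ and $\ell_i$. When $\xi_0=0$, the form $x$ divides $P$, and
\begin{align}\label{eq:phi}
\Phi(P,x)=\ln\sum_{r=1}^m\frac{|\xi_r|^2}r-\ln\sum_{r=1}^m|\xi_r|^2 .
\end{align}
In particular, $-\ln m\leq\Phi\leq0$ always.

Apply the weighted Kac--Rice formula~\cite[Chapter~6]{AW} to $Q(\zeta)=P(\zeta,1)$. It expresses the expected sum of $\Phi$ over the $m$ roots as an integral against the mean density of the roots. The integrand at $\zeta$ is the mean of $\Phi$ under the law of $P$ conditioned on $Q(\zeta)=0$ and reweighted by $|Q'(\zeta)|^2$. By unitary invariance, this mean does not depend on $\zeta$. Since $Q(0)$ and $Q'(0)$ are constant multiples of $\xi_0$ and $\xi_1$, evaluating it at $\zeta=0$ gives
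\begin{align}\label{eq:palm}
\E\,\frac1m\sum_i\Phi(P,\ell_i)=\E\big[|\xi_1|^2\,\Phi(P,x)\bigm|\xi_0=0\big].
\end{align}

Let $\tilde\E$ denote the reweighted conditional expectation on the right. Under it, $|\xi_1|^2$ is a sum of two independent standard exponential variables, and $|\xi_2|^2,\dots,|\xi_m|^2$ remain independent standard exponentials. By Jensen's inequality, the second logarithm in \eqref{eq:phi} has mean at most $\ln(m+1)$.

Let $X=\sum_{r=1}^m|\xi_r|^2/r$. Since $1+u/r\geq(1+u)^{1/r}$ for $u\geq0$,
\begin{align*}
\tilde\E\frac1X=\int_0^\infty\tilde\E e^{-uX}du\leq\int_0^\infty\frac{du}{(1+u)^{H_m+1}}=\frac1{H_m}.
\end{align*}
Hence $\tilde\E\ln X\geq\ln H_m$. The expectation in \eqref{eq:palm} is therefore at least $\ln(H_m/(m+1))$, and some $P$ satisfies \eqref{eq:c2}.

The sum of the left sides of \eqref{eq:c1} and \eqref{eq:c2} equals $\frac{m-1}m\ln(M_{m-1}(A)/\per A)$, which gives \eqref{eq:c3}. Finally, $H_{1000}>7.48>e^2$.

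\section{Proof of Theorem~\ref{thm:order}}\label{app:order}
Put $k=n-j$, $q=j/n\leq1/3$, and $L=\ln(1/q)>1$. For a correlation matrix $K$, let
\begin{align}
\Gamma(K)&=g_k(K)-(1-q)\ln\per K\nonumber\\
&=(1-q)\ln\frac{M_k(K)}{\per K}.\label{eq:Gamma}
\end{align}

\textit{Upper bound.} Maximize $\sum_i\ln y_i$ subject to $y_i>0$ and $\sum_iy_iv_iv_i^*\preceq I$. This is the program of \cite{AGOS}. As in \eqref{eq:kkt}, its multiplier $\rho\succeq0$ satisfies $a_i:=v_i^*\rho v_i=1/y_i$ and $\tr\rho=n$. Feasibility gives $K\preceq\diag(a)$, and hence
\begin{align}\label{eq:agos}
\per K\leq\prod_ia_i .
\end{align}
We claim that, for $0<\varepsilon<1$,
\begin{align}\label{eq:loading}
\ln\frac{\per(K+\varepsilon\diag(a))}{\per K}\leq\varepsilon n\Big(3+\ln\frac1\varepsilon\Big).
\end{align}

Let $G\sim\CN(0,\rho)$ and $\xi\sim\CN(0,1)$ be independent. Put $G_i=v_i^*G$ and $r=|\xi|^2$. Since $G_i/\sqrt r$ has the same law as $G_i/\xi$, for every $z\in\C$,
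\begin{align}
\E\ln\big|z+\sqrt{\varepsilon/r}\,G_i\big|^2&=\E\ln|z\xi+\sqrt\varepsilon G_i|^2-\E\ln|\xi|^2\nonumber\\
&=\ln(|z|^2+\varepsilon a_i).\label{eq:cauchy}
\end{align}
The second moment of this noise diverges logarithmically, so we truncate it. Put $Y=\sqrt{\min(\varepsilon/r,1)}\,G$. Then $\E Y=0$ and
\begin{align*}
\E|Y|^2=n\int_0^\infty\min\Big(\frac\varepsilon r,1\Big)e^{-r}dr\leq\varepsilon n\Big(2+\ln\frac1\varepsilon\Big).
\end{align*}
Averaging over the phase of $G_i$ shows that, for $u>0$,
\begin{align*}
\E\ln|z+\sqrt uG_i|^2=\E\ln\max(|z|^2,u|G_i|^2).
\end{align*}
So lowering $u$ to $u'$ decreases this quantity by at most $\ln(u/u')$. The truncation therefore decreases \eqref{eq:cauchy} by at most $\int_0^\varepsilon\ln(\varepsilon/r)\,dr=\varepsilon$. Lemma~\ref{lem:noise} with $F(z)=\prod_i|v_i^*z|^2$, together with \eqref{eq:wickdiag}, now proves \eqref{eq:loading}.

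Next, keep only the terms of degree $j$ in $\varepsilon$. By the arithmetic--geometric mean inequality, the bound $\binom nj\geq q^{-j}$, and \eqref{eq:agos},
\begin{align*}
\per(K+\varepsilon\diag(a))&\geq\varepsilon^j\sum_{|S|=k}\per K(S)\prod_{i\notin S}a_i\\
&\geq(\varepsilon/q)^j\,e^{g_k(K)}(\per K)^q .
\end{align*}
Take $\varepsilon=q/L$ and use \eqref{eq:loading}. This gives
\begin{align*}
\Gamma(K)\leq j\ln L+j\,\frac{3+L+\ln L}L\leq j(\ln L+4).
\end{align*}
Since $q\leq1/3$ and $q\ln L\leq qL\leq1/e$, we have $\frac q{1-q}(\ln L+4)<3$. By \eqref{eq:Gamma}, $\ln\Lambda(n,k)\leq j(\ln L+7)$.

\textit{Lower bound.} Since $\Lambda(n,k)\geq1$, we may assume that $\ln L>3$. Put $m=\lfloor q^{-1/2}\rfloor$, so that $qm\leq\sqrt q$ and $H_m\geq\ln(m+1)\geq L/2$. Let $K$ be the direct sum of $\lfloor n/m\rfloor$ copies of the matrix $A$ of Proposition~\ref{prop:counter} and an identity matrix of order less than $m$.

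Delete a uniformly random set of $j$ indices. Suppose that the $b$-th copy of $A$ loses $r_b$ indices, and let $A_b$ be the submatrix that remains. Since $\E r_b=qm$, we have $\Gamma(K)=\sum_b\E\Delta_b$, where
\begin{align*}
\Delta_b=\ln\frac{\per A_b}{\per A}+\frac{r_b}m\ln\per A .
\end{align*}
The bound following \eqref{eq:phi} holds in every degree, so each deletion divides a principal subpermanent of $A$ by at most $m$. Together with \eqref{eq:c1}, this shows that $\Delta_b+2r_b\geq0$ always. Given $r_b=1$, the deleted index is uniform in its copy, so \eqref{eq:c1} and \eqref{eq:c2} give
\begin{align*}
\E[\Delta_b+2r_b\mid r_b=1]\geq\ln H_m .
\end{align*}

A given deleted index lies in the identity part with probability at most $m/n$. It shares a copy of $A$ with another deleted index with probability at most $(j-1)m/n$. Hence the expected number of copies with $r_b=1$ is at least $j(1-qm)$. As $\sum_br_b\leq j$,
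\begin{align*}
\Gamma(K)\geq j\big((1-\sqrt q)\ln(L/2)-2\big)\geq j(\ln L-3).
\end{align*}
The last step uses $\sqrt q\ln L=e^{-L/2}\ln L<0.01$, which holds since $L>e^3$. In particular $\Gamma(K)>0$, so \eqref{eq:Gamma} gives $\ln\Lambda(n,k)\geq\Gamma(K)$. This proves \eqref{eq:order}.

\end{document}
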